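\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}
\title{Zipf's law from Bayesian model selection:\\ The asymptotic structure of maximally relevant samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian model selection groups the states seen in a sample of $M$ points into classes of equal probability. Haimovici and Marsili took the entropy of the most probable partition as the \emph{relevance} of the sample and suggested, on numerical grounds, that samples of maximal relevance have power law frequency distributions. We solve this extremal problem as $M\to\infty$, for their uniform prior on partitions and any fixed Dirichlet parameter $0<a<3/2$. The largest number of classes that a sample can support is asymptotic to $(M\log M/12)^{1/3}$, and the largest relevance is the logarithm of this number, up to $o(1)$. Samples within $o(1)$ of the maximum follow Zipf's law between the frequencies $M^{1/3}$ and $M^{2/3}$, apart from a vanishing fraction of the data. No constraint or trade-off parameter is involved. We also find the maximal relevance, up to $o(1)$, at resolution $h\log M$ for each fixed $h\in(0,1)$ other than $1/3$ and $2/3$. Optimal samples need not be critical below $h=1/3$. Above it they are necessarily power laws, with an exponent that tends to Zipf's. For $1/3<h<2/3$, typical samples from the best i.i.d.\ sources miss the optimum by $\frac13\log 3+o(1)$, and these sources must themselves obey Zipf's law. A Chinese restaurant prior on partitions changes the optimal value, but again forces Zipf's law at each fixed $h\in(1/3,1)$.
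\end{abstract}

\section{Introduction}

Data on complex systems, such as texts, neural recordings or protein families, are nearly always under-sampled, and the frequencies of their states are often broadly distributed. A recurring form is Zipf's law \cite{zipf}: the frequency of a state is inversely proportional to its rank or, equivalently, the number $m_k$ of states seen $k$ times decays as $k^{-2}$. Such laws are commonly read as signs of criticality \cite{MB}. One would like to know what selects a power law, and what selects this particular exponent.

Ref.~\cite{MMR} proposed that power laws are the mark of informative samples. It measured the resolution of a sample by the entropy $\hat H[S]$ of the states, and its relevance by the entropy $\hat H[K]$ of their frequencies. If the $m_k$ are treated as real numbers, maximising $\hat H[K]+\mu\hat H[S]$ gives $m_k\sim k^{-1-\mu}$. Zipf's law then corresponds to $\mu=1$, which Refs.~\cite{Cubero,MR} interpret as the boundary between lossless and lossy compression. The maximum of $\hat H[K]$ itself lies at $\mu=0$. Both points are used to choose representations of data \cite{Mele}.

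Haimovici and Marsili \cite{HM} put this programme on a Bayesian footing. They let model selection decide which states should be given different probabilities, and defined relevance as the entropy $H[Q^*]$ of the resulting partition. Their evidence that maximisers of $H[Q^*]$ are critical came from simulations with $M=10^3$ data points. As far as we know no proof has been given, and later work on samples has used $\hat H[K]$ as a substitute. The difficulty is that two discrete optimisations are nested: one maximises, over samples, the entropy of a partition which is itself a maximiser.

In this paper we solve the nested problem for large $M$. The answer is stronger than the conjecture. Zipf's law appears at the \emph{unconstrained} maximum of $H[Q^*]$, so there is no multiplier to tune. It also appears at each fixed normalised resolution in $(1/3,2/3)\cup(2/3,1)$, whereas below $1/3$ optimality does not imply criticality. In brief, the classes of the optimal partition behave as hard rods on the axis of log-frequency. Between the frequencies $M^{1/3}$ and $M^{2/3}$, the length of a rod depends on the number of data points in the class but not on its position. The best packing therefore spreads the data evenly in log-frequency, and this is Zipf's law.

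Several ingredients are borrowed. The link between Zipf's law and a flat distribution of log-probabilities is discussed in Refs.~\cite{MB,SNM,ACL}. The contiguity of optimal clusters goes back to Fisher \cite{Fisher}, and has Bayesian versions \cite{Dahl,Rajkowski}. Reductions of most probable partitions to penalised $k$-means appear in Ref.~\cite{BKJ}, and the cube root law that we meet for random samples is that of high resolution quantisation \cite{PD,GN}. The scale $M^{1/3}$ also governs a different quantity, the redundancy of unlabelled samples \cite{ADO}. The proofs below use only textbook results, such as the inequalities of Pinsker, Fano and Bernstein.

Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:partition} derives the hard rod picture. Section~\ref{sec:crit} contains the main theorem. We then turn to samples drawn from a generative model and to a different prior on partitions, and end with a discussion. The longer proofs are in the appendices.

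\section{The problem}\label{sec:problem}

\subsection{Resolution and relevance}

A sample $\hat s$ consists of $M$ observations of a discrete state. Let $\mS$ be the set of observed states and $k_s\ge1$ the frequency of $s\in\mS$. For a non-empty set $A\subseteq\mS$ we write
\[
K_A=\sum_{s\in A}k_s,\qquad w_A=\frac{K_A}{M},\qquad \bar k_A=\frac{K_A}{|A|},
\]
and call $w_A$ the \emph{weight} of $A$.

In Ref.~\cite{HM} a model is a partition $\mQ$ of $\mS$ into $N$ classes. States in the same class are equally probable, and the probabilities of the classes have a symmetric Dirichlet prior with parameter $a$. The evidence for the model is
\begin{equation}\label{evidence}
P\{\hat s|\mQ\}=\frac{\Gamma(aN)}{\Gamma(M+aN)}\prod_{A\in\mQ}\frac{\Gamma(K_A+a)}{\Gamma(a)\,|A|^{K_A}} .
\end{equation}
All partitions are equally likely a priori. The optimal partition $\mQ^*$ is any exact maximiser of Eq.~\eqref{evidence}, and $N^*$ is its number of classes. Resolution and relevance are\footnote{Ref.~\cite{HM} uses the posterior means of the two entropies. By Eqs.~\eqref{displ} and \eqref{apriori} below, these differ from Eq.~\eqref{defs} by $O(M^{-2/3}\log^3M)$, so our results on $\mQ^*$ apply to either definition.}
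\begin{equation}\label{defs}
\hat H[S]=-\sum_{s}\frac{k_s}{M}\log\frac{k_s}{M},\qquad H[Q^*]=-\sum_{A\in\mQ^*}w_A\log w_A .
\end{equation}
Likewise, $\hat H[K]$ is the entropy of the partition into sets of equal frequency.

Logarithms are natural and $L=\log M$. We fix $0<a<3/2$, which includes the uniform prior $a=1$ adopted in Ref.~\cite{HM} and the Jeffreys prior $a=1/2$. Asymptotic statements refer to sequences of samples with $M\to\infty$, and $M$ is always assumed large. Positive constants $c,C$ may depend on fixed parameters such as $a$, but not on $M$ or on the sample.

\subsection{Energy spectra and Zipf's law}

The \emph{energy} of a state is $E_s=\log(M/k_s)\in[0,L]$. The \emph{spectrum} of the sample is the distribution of the energy of a randomly chosen data point,
\[
\nu=\sum_s\frac{k_s}{M}\,\delta_{E_s}.
\]
Its mean is $\hat H[S]$. We compare spectra in the metric
\[
\dist(\nu,\nu')=\inf\ \mathbb E\min\{1,|X-X'|\},
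\]
where the infimum runs over couplings of $X\sim\nu$ and $X'\sim\nu'$. This is at most the total variation distance. Note that energies are not divided by $L$. So $\dist\to0$ means that one spectrum turns into the other when frequencies are changed by factors $1+o(1)$, except for a vanishing fraction of the data.

Let $W\subseteq[0,1]$ be an interval and $h$ an interior point. There is a unique $\theta$ such that the density $e^{\theta x}/Z$ on $W$ has mean $h$. Its differential entropy is
\[
\sigma_W(h)=\log Z-\theta h .
\]
We denote by $\zeta_{W,h}$ the law of $Lx$, which has density $e^{\theta E/L}/(LZ)$ on the interval $LW$. A spectral density $\rho$ corresponds to $m_k=M\rho/k^2$, so $\zeta_{W,h}$ is the spectrum of the power law
\begin{equation}\label{powerlaw}
m_k\propto k^{-2-\theta/\log M}.
\end{equation}
The exponent tends to Zipf's value for every fixed $h$, and equals it when $h$ is the midpoint of $W$.

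\section{Properties of the optimal partition}\label{sec:partition}

\subsection{An illustrative case: evenly spaced levels}

The following calculation is heuristic and only serves as a guide. Take $n$ energy levels at spacing $r$, each holding $K=M/n$ data points. Merging two neighbours lowers the log-likelihood by about $Kr^2/4$. It also removes a parameter, which is worth about $\frac12\log K$. The levels therefore stay apart as long as $Kr^2\ge2\log K$. Since $nr\le L$, the best one can do is $n=M^{1/3+o(1)}$, with $K=M^{2/3+o(1)}$ and $r=M^{-1/3+o(1)}$.

The frequency $k$ of a level has played no role so far. It enters only because a level contains at least one state, so that $k\le K$, and because frequencies are integers, so that $r\gtrsim1/k$. This leaves the range $M^{1/3}\lesssim k\lesssim M^{2/3}$, whose length in energy is $L/3$. Setting $nr=L/3$ and $Kr^2=4L/3$ gives $n^3=ML/12$.

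\subsection{The general case}

Let $d(x\|y)=x\log(x/y)-x+y$. For a set $A$ of states define $\bar E_A=\log(M/\bar k_A)$ and
\[
D(A)=\sum_{s\in A}k_s\log\frac{k_s}{\bar k_A}=\sum_{s\in A}d(k_s\|\bar k_A).
\]
This is the log-likelihood lost by giving all states in $A$ the same probability. The further loss on merging two disjoint sets is
\begin{equation}\label{Jdef}
J(A,A')=D(A\cup A')-D(A)-D(A')=|A|\,d(\bar k_A\|\bar k_{A\cup A'})+|A'|\,d(\bar k_{A'}\|\bar k_{A\cup A'})\ge0 .
\end{equation}
Both are nearly quadratic in the energy. If $e^{\pm r}$ stands for a factor between $e^{-r}$ and $e^r$, then
\begin{equation}\label{quad}
D(A)=\frac12K_A\operatorname{Var}_A(E)\,e^{\pm r},\qquad J(A,A')=\frac12\,\frac{K_AK_{A'}}{K_A+K_{A'}}\,r^2e^{\pm r}.
\end{equation}
In the first formula the variance is taken over the data points in $A$, and $r$ is the range of their energies. In the second, $r=|\bar E_A-\bar E_{A'}|$.

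For a partition, let $\bar D=\sum_AD(A)/M$ and $\bar\nu=\sum_Aw_A\delta_{\bar E_A}$. Let $\langle|E-\bar E|\rangle$ be the mean distance between the energy of a data point and that of its class. Then
\begin{equation}\label{displ}
\sum_Aw_A\bar E_A=\hat H[S]+\bar D,\qquad \dist(\nu,\bar\nu)\le\langle|E-\bar E|\rangle\le\bar D+\sqrt{2\bar D}.
\end{equation}
Eqs.~\eqref{quad} and \eqref{displ} are derived in Appendix~\ref{app:basic}, together with the next lemma.

\begin{lemma}\label{lem:basic}
The optimal partition of every sample has the following properties.
\begin{enumerate}
\item[(i)] For each $j$, at most one class contains both a state with $k_s\le j$ and a state with $k_s>j$.
\item[(ii)] Its classes are few and narrow:
\begin{equation}\label{apriori}
N^*+M\bar D\le CM^{1/3}L^2,\qquad \langle|E-\bar E|\rangle\le CM^{-1/3}L .
\end{equation}
\item[(iii)] It minimises the additive cost $\sum_{A\in\mQ}[D(A)+\Lambda(K_A)]$ over all partitions $\mQ$, for a function $\Lambda$ that satisfies, uniformly in $1\le K\le M$,
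\begin{equation}\label{Lambda}
\Lambda(K)=a\log\frac{M}{N^*}-\Big(a-\frac12\Big)\log K+O(1),\qquad cL\le\Lambda(K)\le CL .
\end{equation}
\item[(iv)] Any two classes satisfy
\begin{equation}\label{merge}
J(A,A')\ge\Lambda(\min\{K_A,K_{A'}\})-C\ge cL ,
\end{equation}
and any non-empty proper subset $A'$ of a class $A$ satisfies $J(A',A\setminus A')\le CL$.
\end{enumerate}
\end{lemma}

For $K=M^{2/3+o(1)}$, Eqs.~\eqref{apriori} and \eqref{Lambda} give $\Lambda(K)\ge(\frac13-o(1))L$. If also $N^*=M^{1/3+o(1)}$, then $\Lambda(K)=(\frac13+o(1))L$. This is why $a$ will not appear in the results.

\subsection{Hard rods and the number of classes}\label{sec:rods}

We say that $A\in\mQ^*$ is a \emph{core} class if
\[
M^{2/3}/L\le K_A\le M^{2/3}/2\qquad\text{and}\qquad\bar k_A\ge2M^{1/3}.
\]
There are only $O(M^{1/3})$ other classes. Indeed, at most $2M^{1/3}$ classes have $K_A>M^{2/3}/2$. For each integer $j$, at most one class has $\bar k_A\in(j,j+1)$, by (i), and at most one has $\bar k_A=j$, by (iv). So at most $4M^{1/3}$ classes have $\bar k_A<2M^{1/3}$. Finally, by Eqs.~\eqref{quad} and \eqref{merge}, the energies $\bar E_A\in[0,L]$ of the classes with $K_A<M^{2/3}/L$ are at least $cLM^{-1/3}$ apart.

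For two core classes at distance $r$, the same equations give
\[
r^2e^r\ge\Big(\frac23-o(1)\Big)L\Big(\frac1{K_A}+\frac1{K_{A'}}\Big).
\]
The right side tends to zero, and $2(x^2+y^2)\ge(x+y)^2$. Hence there is $\lambda=(\frac13-o(1))L$ such that
\begin{equation}\label{rods}
|\bar E_A-\bar E_{A'}|\ge\sqrt{\lambda/K_A}+\sqrt{\lambda/K_{A'}}
\end{equation}
for all pairs of core classes. In other words, the open intervals of length $2\sqrt{\lambda/K_A}$ centred at $\bar E_A$ are disjoint. These rods lie in $[L/3,2L/3]$, because $2M^{1/3}\le\bar k_A\le M^{2/3}/2$.

If there are $n$ rods, their total length is at least $2n\sqrt{\lambda n/M}$ by Jensen's inequality, and at most $L/3$. Therefore every sample satisfies
\begin{equation}\label{Nmax}
N^*\le(1+o(1))\Big(\frac{M\log M}{12}\Big)^{1/3}.
\end{equation}

\section{Criticality of maximally relevant samples}\label{sec:crit}

\subsection{The trade-off between resolution and relevance}

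For $h\in(\frac13,\frac23)\cup(\frac23,1)$, let $W$ be whichever of $[\frac13,\frac23]$ and $[\frac23,1]$ contains $h$, and put
\begin{equation}\label{R}
R=\begin{cases}
\dfrac13\log\dfrac{3M\log M}{4}+\dfrac23\,\sigma_W(h), & \frac13<h<\frac23,\\[3mm]
\log M-\hat H[S]+\log\log M+\sigma_W(h), & \frac23<h<1 .
\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] Fix $h\in(\frac13,\frac23)\cup(\frac23,1)$. Every sequence of samples with $\hat H[S]/L\to h$ satisfies
\begin{equation}\label{main}
H[Q^*]\le R-\dist(\nu,\zeta_{W,h})^2+o(1).
\end{equation}
The inequality for $h=\frac12$ holds for all samples, whatever their resolution.
\item[(b)] For each such $h$ there are samples with $\hat H[S]=hL+o(1)$ and $H[Q^*]=R+o(1)$.
\item[(c)] For fixed $h\in(0,\frac13)$, the trivial bound $H[Q^*]\le\hat H[S]$ is attained up to $o(1)$ by samples with $\hat H[S]=hL+o(1)$ whose frequencies are all equal up to a factor $1+o(1)$.
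\end{enumerate}
\end{theorem}

Parts (a) and (b) show that samples of asymptotically maximal relevance at resolution $hL+o(1)$ must converge to the power law \eqref{powerlaw}. Part (c) shows that the threshold $h=1/3$ cannot be lowered. When the constraint on the resolution is dropped, we obtain Zipf's law itself.

\begin{corollary}\label{cor}
Over all samples of size $M$,
\[
\max H[Q^*]=\frac13\log\frac{M\log M}{12}+o(1),\qquad \max N^*=(1+o(1))\Big(\frac{M\log M}{12}\Big)^{1/3}.
\]
For samples whose relevance is within $o(1)$ of the maximum, the distance between $\nu$ and the uniform law on $[L/3,2L/3]$ tends to zero. In terms of $\operatorname{rank}(k)=|\{s:k_s\ge k\}|$, they satisfy
\begin{equation}\label{rank}
\frac1{\log M}\int_{M^{1/3}}^{M^{2/3}}\left|\frac{k\operatorname{rank}(k)}{3M/\log M}-1\right|\frac{dk}{k}\longrightarrow0 .
\end{equation}
\end{corollary}

\begin{proof}
For $h=\frac12$ we have $\theta=0$ and $\sigma_W=-\log3$. All claims but the last follow from the theorem, Eq.~\eqref{Nmax} and $H[Q^*]\le\log N^*$. Next, $k\operatorname{rank}(k)/M=(\nu*f)(E)$, where $E=\log(M/k)$ and $f(x)=e^{-x}1_{x\ge0}$. A shift by $t$ changes $f$ by at most $2\min\{1,|t|\}$ in $L^1$ norm, so $\|\nu*f-\zeta*f\|_1\le2\dist(\nu,\zeta)$. For the uniform density $\zeta$ we also have $\|\zeta*f-\zeta\|_1=O(1/L)$. This gives Eq.~\eqref{rank}.
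\end{proof}

To leading order the maximal relevance is the trapezoid $L\min\{h,\frac13,1-h\}$. By contrast, $\hat H[K]=\frac12L+O(1)$ for a sample with frequencies $1,2,\dots,n$, so $\hat H[K]$ can overestimate the relevance by an amount of order $L$. The relation between slope and exponent also changes. Let $-\mu$ be the slope of $R$ as a function of the resolution. Since $\sigma_W'=-\theta$, the exponent in Eq.~\eqref{powerlaw} is $1+\mu$ on the descending branch, in agreement with Refs.~\cite{MMR,HM}. On the plateau it is $2+\frac32\mu$.

\subsection{From packing to power laws}

The upper bounds of Theorem~\ref{thm:main}, and of Theorem~\ref{thm:crp} below, all come from one lemma. Fix $W$ and $h$, and with them $\theta$, $Z$ and $\zeta=\zeta_{W,h}$.

\begin{lemma}\label{lem:pack}
Let each class $A$ of a partition be assigned a length $\ell_A>0$. Suppose that, apart from a family of total length $o(L)$, the classes have pairwise disjoint intervals $I_A\subset LW$ such that, uniformly, $|I_A|=(1+o(1))\ell_A$ and all points of $I_A$ are within $o(1)$ of $\bar E_A$. Then
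\[
\Delta:=\log(LZ)-\frac\theta L\sum_Aw_A\bar E_A-\sum_Aw_A\log\frac{\ell_A}{w_A}\ \ge\ 2\dist(\bar\nu,\zeta)^2-o(1).
\]
If $\Delta$ is bounded, every family of classes of total length $o(L)$ has weight $o(1)$.
\end{lemma}

\begin{proof}
Let $z_A=\ell_Ae^{\theta\bar E_A/L}/(LZ)$, so that $\Delta=\sum_Aw_A\log(w_A/z_A)$. We have $z_A\le C\ell_A/L$ for all classes, and $z_A=(1+o(1))\zeta(I_A)$ for those that have an interval. Add an index $0$ with $w_0=0$ and $z_0=1-\sum\zeta(I_A)$. The entries of $z$ now sum to $1+o(1)$. If $\tilde z$ is the normalised vector, then $\Delta=\KL(w\|\tilde z)+o(1)$.

Draw $X$ from $\zeta$ and record the class whose interval contains it, or $0$ if there is none. The law of this index is within $o(1)$ of $\tilde z$ in total variation. Couple it optimally with a class $A$ drawn from $w$. When the two agree, $|X-\bar E_A|=o(1)$. So $\dist(\bar\nu,\zeta)\le\|w-\tilde z\|_{\rm TV}+o(1)$, and Pinsker's inequality gives the first claim. The second follows from $w(F)\log(1/\tilde z(F))\le\KL(w\|\tilde z)+\log2$, which holds for every family $F$.
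\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) for $\frac13<h<\frac23$]
Assign to each class of $\mQ^*$ the length
\begin{equation}\label{ell}
\ell_A=2\sqrt{\frac{\lambda}{K_A+K_0}},\qquad K_0=M^{2/3}L^{-1/2}.
\end{equation}
Core classes have disjoint intervals of these lengths, by Eq.~\eqref{rods}. The $O(M^{1/3})$ other classes have total length $O(L^{3/4})$, so Lemma~\ref{lem:pack} applies. By Eq.~\eqref{Nmax},
\[
0\le\sum_Aw_A\log(1+K_0/K_A)\le N^*K_0/M=O(L^{-1/6}),
\]
and hence
\[
\sum_Aw_A\log\frac{\ell_A}{w_A}=\frac32H[Q^*]+\frac12\log\frac{4L}{3M}+o(1).
\]
Eqs.~\eqref{displ} and \eqref{apriori} give $\sum_Aw_A\bar E_A=(h+o(1))L$ and $\dist(\nu,\bar\nu)=o(1)$. It follows that
\begin{equation}\label{deficit}
\Delta=\tfrac32\big(R-H[Q^*]\big)+o(1),
\end{equation}
and the lemma yields Eq.~\eqref{main}. For $h=\frac12$ we have $\theta=0$, and the resolution is not used.
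\end{proof}

For $h>2/3$ the rods are set by the spacing of the integers (Appendix~\ref{app:high}). Part (b) needs a different argument, because stability under merging does not make a partition optimal. Appendix~\ref{app:block} controls the exact maximiser of Eq.~\eqref{evidence} on short intervals of energy. Appendix~\ref{app:attain} then constructs the samples in parts (b) and (c).

\section{Application to random samples}\label{sec:random}

The optimal samples that we construct on the plateau are crystals: their energies sit on a locally regular lattice of spacing $M^{-1/3+o(1)}$. Inside the window this is finer than the sampling noise $k^{-1/2}$, so no generative model reproduces such a lattice. It is thus natural to maximise over generative models instead of samples. For a distribution $p$ on a countable set, let $\nu_p=\sum_sp_s\delta_{-\log p_s}$ be its spectrum.

\begin{theorem}\label{thm:random}
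Fix $h\in(\frac13,\frac23)$. Let the sample consist of $M$ independent draws from an arbitrary distribution $p$, which may depend on $M$. If $\hat H[S]/L\to h$ in probability then, with probability tending to one,
\begin{equation}\label{randombound}
H[Q^*]\le R-\tfrac13\log3-\dist(\nu_p,\zeta_{W,h})^2+o(1).
\end{equation}
For $h=\frac12$ no condition on the resolution is needed. Conversely, there are distributions $p$ for which, with probability tending to one, $\hat H[S]=hL+o(1)$ and $H[Q^*]=R-\frac13\log3+o(1)$.
\end{theorem}

So the largest relevance that a source can produce with non-vanishing probability is $\frac13\log(M\log M/36)+o(1)$, and only sources that obey Zipf's law reach it. The proof, in Appendix~\ref{app:random}, shows that sampling noise makes the spectrum locally flat inside the window, for every $p$. It also gives an explicit formula. If all but $o(1/L)$ of the data lie in the regular blocks of Appendix~\ref{app:block}, and $\rho$ is the histogram of the energies on these blocks, then with probability tending to one
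\[
H[Q^*]=\frac13\log\frac{M}{4\log M}-\frac23\int\rho\log\rho\,dE+o(1).
\]
In this regime model selection therefore measures the entropy of the energy, which Refs.~\cite{Duranthon,MR} adopt as the relevance of a statistical model.

The same tools determine a scaling exponent. For $p_s\propto s^{-\alpha}$, Ref.~\cite{HM} argued that the number of distinct frequencies grows as $M^{1/(\alpha+1)}$, and found numerically that $N^*$ grows with a smaller exponent.

\begin{proposition}\label{prop:alpha}
Let $p_s\propto s^{-\alpha}$ for $s=1,2,\dots$, with fixed $\alpha>1$. With probability tending to one, $N^*=M^{1/(\alpha+2)+o(1)}$.
\end{proposition}

This is also proved in Appendix~\ref{app:random}.

\section{A different prior on partitions}\label{sec:crp}

The uniform prior charges nothing for assigning states to classes, which is why it can select classes narrower than the sampling noise. One may suspect that Zipf's law is an artefact of this choice. A standard alternative is the Chinese restaurant prior \cite{Pitman},
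\[
P_0(\mQ)\propto\vartheta^N\prod_{A\in\mQ}\Gamma(|A|),
\]
with fixed $\vartheta>0$. Let $\mQ^\dagger$ maximise $P_0(\mQ)P\{\hat s|\mQ\}$, and let $H[Q^\dagger]$ be its entropy. Appendix~\ref{app:crp} shows that the mean frequencies of its classes are at least $\sqrt{8\log2}$ Poisson standard deviations apart, and proves the following.

\begin{theorem}\label{thm:crp}
Fix $h\in(\frac13,1)$, let $W=[\frac13,1]$, and put
\[
R^\dagger=\tfrac12\big(\log M-\hat H[S]\big)+\log\log M+\sigma_W(h)-\tfrac12\log(8\log2).
\]
Every sequence of samples with $\hat H[S]/L\to h$ satisfies
\[
H[Q^\dagger]\le R^\dagger-\tfrac1{10}\dist(\nu,\zeta_{W,h})^2+o(1),
\]
and there are samples with $\hat H[S]=hL+o(1)$ and $H[Q^\dagger]=R^\dagger+o(1)$.
\end{theorem}

The plateau disappears, and the power law now covers the frequencies from $1$ to $M^{2/3}$. Yet at every fixed $h\in(\frac13,1)$ the limiting exponent is still Zipf's.

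\section{Conclusion}

Samples of maximal Bayesian relevance are critical, as Ref.~\cite{HM} anticipated, at every fixed normalised resolution in $(1/3,2/3)\cup(2/3,1)$. In this range the limiting exponent does not depend on the resolution. It is Zipf's, and it remains so when the resolution is left free. Suppose, for instance, that an observer may cluster $M$ distinct objects in any way, and does so to maximise $H[Q^*]$. By Corollary~\ref{cor} the cluster sizes will follow Zipf's law, whatever system produced the objects. This gives a precise form to the view that criticality can reflect the choice of a representation.

The results are asymptotic, and our error terms decay slowly, in some places as small powers of $1/\log M$. They should not be read as numerical predictions for $M=10^3$. They concern the exact optimal partition, and we have not analysed the greedy algorithm of Ref.~\cite{HM}. We have also left open the crossovers at $h=1/3$ and $h=2/3$, the endpoints $h=0,1$, and the range $a\ge3/2$, where the lower bound on $\Lambda$ in Eq.~\eqref{Lambda} is no longer guaranteed. A further question is whether Zipf's law survives when relevance is averaged over the posterior on partitions.

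\appendix

\section{The evidence as an additive cost}\label{app:basic}

\paragraph{Elementary estimates.}
Taylor's formula gives
\begin{equation}\label{dbounds}
\frac{(x-y)^2}{2\max\{x,y\}}\le d(x\|y)\le\frac{(x-y)^2}{2\min\{x,y\}} .
\end{equation}
Let $\langle\cdot\rangle_A$ be the average over the data points in $A$. Since $\langle e^E\rangle_A=e^{\bar E_A}$,
\[
D(A)=K_A\big[\log\langle e^E\rangle_A-\langle E\rangle_A\big]=K_A\int_0^1(1-\tau)\operatorname{Var}_\tau(E)\,d\tau ,
\]
where $\operatorname{Var}_\tau$ is the variance after tilting by $e^{\tau E}$. The density of the tilt lies between $e^{-r}$ and $e^r$. This gives the first formula in Eq.~\eqref{quad}. The loss on merging several sets is given by the same expression, with each energy replaced by that of its set. This gives the second formula.

The first part of Eq.~\eqref{displ} is immediate. For the second, note that $\bar D=\KL(\hat p\|q)$, where $\hat p_s=k_s/M$ and $q_s=\bar k_A/M$ for $s\in A$. By Pinsker's inequality,
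\[
\sum_s\hat p_s|\log(\hat p_s/q_s)|\le\bar D+2\sum_s(q_s-\hat p_s)_+\le\bar D+\sqrt{2\bar D}.
\]

\paragraph{Proof of Lemma~\ref{lem:basic}.}
(i) Suppose that two classes $A,A'$ both straddle $j$. Then one exchange of a state of $A$ with a state of $A'$ raises $K_A$, and another lowers it. Exchanges preserve $|A|$, $|A'|$ and $K_A+K_{A'}$. As $\log\Gamma$ is strictly convex, one of the two increases Eq.~\eqref{evidence}, a contradiction.

(ii) Let $P$ be the Dirichlet vector of class probabilities. Eq.~\eqref{evidence} equals $\mathbb E\prod_A(P_A/|A|)^{K_A}$, so
\[
-\log P\{\hat s|\mQ\}=M\hat H[S]+\sum_AD(A)+\Omega(\mQ),\qquad\Omega(\mQ)=-\log\mathbb E\,e^{-M\KL(w\|P)} .
\]
Explicitly, $\Omega=G(N)-\sum_Au(K_A)$, where
\[
G(N)=\sum_{j=0}^{M-1}\log(j+aN)-M\log M+M,\qquad u(K)=\log\frac{\Gamma(K+a)}{\Gamma(a)}-K\log K+K .
\]
Stirling's formula gives $u(K)=(a-\frac12)\log K+O(1)$. The function $G$ is concave, $G(1)=u(M)$, and $G'(N)=a\log(M/N)+O(1)$ for $1\le N\le M$. In particular $\Omega\le CNL$.

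For a lower bound, form $\lfloor N/2\rfloor$ disjoint pairs of classes. Let $t_i$ and $Y_i$ be the shares of the first member of pair $i$ under $w$ and $P$. The $Y_i$ are independent Beta$(a,a)$ variables. Each pair holds at least two data points, so the chain rule and Pinsker's inequality give $M\KL(w\|P)\ge4\sum_i(t_i-Y_i)^2$. Since $\sup_t\mathbb E\,e^{-4(t-Y_1)^2}<1$, we get $\Omega\ge c\lfloor N/2\rfloor$. Therefore, for any partition $\mQ$ with $N$ classes,
\begin{equation}\label{compare}
cN^*+\sum_{A\in\mQ^*}D(A)\le\sum_{A\in\mQ}D(A)+CNL .
\end{equation}
Let $\mQ$ group the energies into bins of width $M^{-1/3}$. Then $N\le M^{1/3}L+1$ and, by Eq.~\eqref{quad}, $\sum_AD(A)\le M^{1/3}$. This proves the first bound in Eq.~\eqref{apriori}. The second follows from Eq.~\eqref{displ}.

(iii) By concavity, $G(N)\le G(N^*)+G'(N^*)(N-N^*)$, with equality at $N^*$. So $\mQ^*$ remains a minimiser when $G$ is replaced by this tangent. This is the claim, with $\Lambda(K)=G'(N^*)-u(K)$. The upper bound on $\Lambda$ is clear. By (ii),
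\[
\Lambda(K)\ge\min\Big\{\frac{2a}3,\ \frac12-\frac a3\Big\}L-O(\log L),
\]
and the coefficient of $L$ is positive because $0<a<3/2$.

(iv) By (iii), neither merging two classes nor splitting one lowers the additive cost. It remains to use Eq.~\eqref{Lambda}, which gives in particular $\Lambda(K+K')=\Lambda(\max\{K,K'\})+O(1)$. \qed

\section{The upper bound at high resolution}\label{app:high}

We prove Theorem~\ref{thm:main}(a) for $h>2/3$. The \emph{level} of a class $A$ is the integer $j$ with $\bar k_A\in[j-\frac12,j+\frac12)$. By the counting in Section~\ref{sec:rods}, at most three classes share a level. We first show that all but one of them are light.

Let $A'$ be the set of states of $A$ with $k_s>j$, or the set of those with $k_s<j$, and suppose that it is not empty. Then $t=|\bar k_{A'}-j|\ge1$, so $A'\ne A$. Moreover $|\bar k_{A'}-\bar k_A|\ge t/2$, and both means are at most $2jt$. Lemma~\ref{lem:basic}(iv) and Eqs.~\eqref{Jdef} and \eqref{dbounds} give
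\[
CL\ge J(A',A\setminus A')\ge|A'|\,d(\bar k_{A'}\|\bar k_A)\ge\frac{|A'|\,t}{16j}.
\]
Hence $\sum_{s\in A}|k_s-j|\le CLj$, and $|\bar k_A/j-1|\le CL/|A|\le CLj/K_A$.

Now take two classes of level $j$, the lighter of which holds $K$ data points. Their distance in energy is $r\le\min\{\log3,\,CLj/K\}$. By Eqs.~\eqref{quad} and \eqref{merge}, $cL\le CKr^2\le CL^2j^2/K$. Thus $K\le CLj^2$.

Let $y=M^{1/3}/L$. At each level $j\le y$, call one heaviest class principal and the others secondary. The secondary classes have total weight at most $CLy^3/M=CL^{-2}$. Put $\ell_A=1/M$ for them, and $\ell_A=1/\bar k_A$ for all other classes. For a principal class of level $j\in[L,y]$, let $I_A$ be the set of energies of the frequencies in $[j-\frac12,j+\frac12)$. These intervals satisfy the conditions of Lemma~\ref{lem:pack} with $W=[\frac23,1]$. By Eq.~\eqref{Nmax}, the remaining classes have total length at most
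\[
\frac{N^*}M+\sum_{j<L}\frac6j+\sum_{y<j\le M^{1/3}L}\frac6j+\frac{2N^*}{M^{1/3}L}=O(\log L),
\]
so the lemma applies. Finally,
\[
\sum_Aw_A\log\ell_A=-\sum_Aw_A\log\bar k_A+O(1/L)=\hat H[S]-L+o(1).
\]
So $\Delta=R-H[Q^*]+o(1)$. Since $\dist(\nu,\bar\nu)=o(1)$, Eq.~\eqref{main} follows. \qed

\section{The optimal partition inside a block}\label{app:block}

\paragraph{A bound on second moments.}
Let $\pi$ be a measure of mass $n$ on $[0,n)$, and let $\eta$ be small. We call $\pi$ \emph{flat} if $|\pi(I)-|I||\le\eta$ for all intervals $I\subseteq[0,n)$. We call it \emph{crystalline} if it consists of $n$ atoms, the $i$-th of which has mass within $\eta$ of $1$ and position within $\eta$ of $i-\frac12$. Set, respectively,
\[
v(x)=\frac{x^3}{12}\qquad\text{or}\qquad v(x)=\max\Big\{0,\ \frac{x-1}2,\ \frac{x^3-x}{12}\Big\}.
\]
Then every measure $\pi'\le\pi$ of mass $x$ satisfies
\begin{equation}\label{moment}
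V:=\min_z\int(y-z)^2\,\pi'(dy)\ge v(x)-C\eta\,(x+x^3).
\end{equation}

In the flat case, the mass of $\pi'$ at distance more than $t$ from $z$ is at least $x-\eta-2t$. So $V\ge\int_0^\infty2t\,(x-\eta-2t)_+\,dt=(x-\eta)_+^3/12$.

In the crystalline case, suppose first that $\eta=0$. The sum of $(\frac12-(y-z)^2)_+$ over a lattice of unit spacing is at most $\frac12$, so $V-x/2\ge-\frac12$. Spreading each atom uniformly over its unit cell adds $x/12$ to $V$ and gives a density at most $1$, so $V+x/12\ge x^3/12$. For $\eta>0$, move the atoms to the lattice, which changes $\sqrt V$ by at most $\eta\sqrt x$, and divide their masses by $1+\eta$. This proves Eq.~\eqref{moment}.

\paragraph{Blocks.}
Let $T=e^{\sqrt L}$, which exceeds every power of $L$ but is $M^{o(1)}$. Let $W^\circ$ be the interval $LW$ shortened by $\sqrt L$ at each end. For $W=[\frac13,\frac23]$, it corresponds to the frequencies from $M^{1/3}T$ to $M^{2/3}/T$. Divide it into equal half-open \emph{blocks} of length $b=(1+o(1))M^{-1/3}T^{1/8}$. We identify a block $B$ with the set of states whose energy lies in it. We call $B$ \emph{regular} if its density $\rho_B=\nu(B)/b$ lies in $[L^{-3},L^3]$, and we let $\beta$ be the weight of the data outside regular blocks.

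Given a constant $\chi$, divide a regular block into
\[
n_B=(1+o(1))\,b\Big(\frac{M\rho_B}{\chi L}\Big)^{1/3}=T^{1/8+o(1)}
\]
equal cells. Measure energies in units of $\omega=b/n_B$, and numbers of data points in units of $\kappa=M\nu(B)/n_B$. The data in $B$ then form a measure $\pi_B$ of mass $n_B$ on $[0,n_B)$. Note that $\kappa=M^{2/3+o(1)}$ and $\kappa\omega^2=(1+o(1))\chi L$.

\begin{lemma}\label{lem:block}
Let $\beta\le\frac12$. Suppose that, with $\eta=o(1)$ uniformly over the regular blocks, either $\chi=4$ and all $\pi_B$ are flat, or $\chi=\frac43(1+\epsilon)$ for a fixed $\epsilon\in(0,1]$ and all $\pi_B$ are crystalline. Put
\[
\Sigma=\sum_{B\ {\rm regular}}\nu(B)\Big[\frac13\log\frac M{\chi L}-\frac23\log\rho_B\Big].
\]
Then $\Sigma-\beta L-o(1)\le H[Q^*]\le\Sigma+\beta\log(N^*/\beta)+o(1)$.
\end{lemma}

\begin{proof}
By Eq.~\eqref{apriori}, all but $o(1)$ of the data lie within $b$ of the energy of their class. The regular blocks within $b$ of a given energy have weight at most $3L^3b$. Hence $N^*\ge1/(7L^3b)$, and so $N^*=M^{1/3+o(1)}$. It follows that $\Lambda(K)=(\frac13+o(1))L$ for $K=M^{2/3+o(1)}$.

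Fix a regular block and write $n=n_B$. Its non-empty intersections $A$ with the classes of $\mQ^*$ will be called \emph{pieces}. Their sizes $x_A=K_A/\kappa$ sum to $n$. Let $g=\frac32\chi v$. Eqs.~\eqref{quad} and \eqref{moment} give
\[
3D(A)/L\ge g(x_A)-o(1)(x_A+x_A^3).
\]
Each of the $n$ cells has size $1+o(1)$ and satisfies $3D/L=g(1)+o(1)$.

Compare $\mQ^*$ with the partition obtained by removing the states of $B$ from their classes and making each cell a class. By Lemma~\ref{lem:basic}(i), at most two classes meet both $B$ and its complement. Cutting such a class raises the additive cost by at most $CL$. So Lemma~\ref{lem:basic}(iii) gives
\begin{equation}\label{local}
\frac3L\sum_{\rm pieces}\big[D(A)+\Lambda(K_A)\big]\le\big(1+g(1)+o(1)\big)\,n .
\end{equation}

Let $\Psi(x)=1+g(x)-(1+g(1))x$. In the flat case $\Psi=\frac12(x-1)^2(x+2)$, and in the crystalline case $\Psi\ge\epsilon|x-1|$. In both cases $\Psi$ is continuous on $[0,\infty)$, is positive except at $x=1$, and grows as $x^3$. In particular $1+x^3\le C(x+\Psi(x))$. It follows that every piece satisfies
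\[
\frac3L\big[D(A)+\Lambda(K_A)\big]\ge\big(1+g(1)-o(1)\big)x_A+c\,\Psi(x_A).
\]
For $x_A\ge1/L$ this uses $\Lambda(K_A)=(\frac13+o(1))L$, and for $x_A<1/L$ it uses only $\Lambda\ge cL$. Summing and comparing with Eq.~\eqref{local}, we obtain $\sum_A\Psi(x_A)=o(n)$.

For each $\tau>0$ there is $C_\tau$ with $x|\log x|\le\tau x+C_\tau\Psi(x)$. Therefore
\begin{equation}\label{equip}
\sum_Ax_A|\log x_A|=o(n),\qquad\max_Ax_A\le Cn^{1/3}.
\end{equation}
In particular, the class of a random data point in $B$ has entropy $\log n_B+o(1)$.

Let $X$ be the regular block of a random data point, with one extra value for the remaining data. The regular blocks contribute $\sum_B\nu(B)\log(n_B/\nu(B))+o(1)=\Sigma+o(1)$ to the joint entropy $H[Q^*,X]$. The extra value contributes between $0$ and $\beta\log(N^*/\beta)$. This proves the upper bound.

For the lower bound, $H[X|Q^*]$ is at most $L$ times the weight of the classes that are not contained in a regular block. These classes account for at most two pieces of each block. By Eq.~\eqref{equip}, their weight is at most $\beta+C\max_Bn_B^{-2/3}=\beta+o(1/L)$.
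\end{proof}

\section{Samples that attain the bounds}\label{app:attain}

\paragraph{Well separated frequencies.}
Suppose that distinct energies in a sample are at least $M^{-1/3}L^3$ apart. Guess the energy of a data point to be the one nearest to the energy of its class. By Eq.~\eqref{apriori} and Markov's inequality, the guess fails with probability $O(L^{-2})$. Fano's inequality gives
\begin{equation}\label{fano}
H[Q^*]\ge\hat H[K]-o(1).
\end{equation}

\paragraph{The case $h<1/3$.}
Take $n=\lfloor M^h\rfloor$ states with frequencies
\[
k_i=\Big\lfloor\frac Mn\Big(1+\frac{i-(n+1)/2}{nL}\Big)\Big\rfloor,\qquad i=1,\dots,n,
\]
and add the fewer than $n$ remaining points to the last state. All frequencies are $(1+O(1/L))M/n$, and the energies are at least $c/(nL)$ apart. So $\hat H[K]=\hat H[S]=hL+o(1)$, and Eq.~\eqref{fano} proves Theorem~\ref{thm:main}(c).

\paragraph{A general construction.}
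Given $W$ and $h$, let $\rho$ be the density on $W^\circ$ that is proportional to $e^{\theta'E/L}$ and has mean $hL$. Then $\theta'\to\theta$. Hence $\rho$ is of order $1/L$, $\log\rho$ is affine with slope $O(1/L)$, and $-\int\rho\log\rho=\log L+\sigma_W(h)+o(1)$.

Take disjoint cells $I\subset W^\circ$ of length $o(1)$ that cover all but $T^{-1/3}$ of the mass of $\rho$. For each cell choose an integer frequency $k_I$ whose energy lies in $I$, and create $\lfloor M\rho(I)/k_I\rfloor$ states of that frequency. Complete the sample with states seen once. In each use below $M\rho(I)/k_I\ge T^{1/2}$, so these last states have weight $O(T^{-1/3})$. Consequently,
\begin{equation}\label{construct}
\hat H[S]=hL+o(1),\qquad\hat H[K]=\log L+\sigma_W(h)-\sum_I\rho(I)\log|I|+o(1).
\end{equation}

\paragraph{The case $h>2/3$.}
Let the cells correspond to the frequency intervals $[k,k+1)\subset[T,M^{1/3}/T]$, with $k_I=k$. Then $|I|=(1+o(1))/k$, and Eq.~\eqref{construct} gives $\hat H[K]=R+o(1)$. Eq.~\eqref{fano} applies, so $H[Q^*]\ge R-o(1)$.

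\paragraph{The case $1/3<h<2/3$.}
Fix $\epsilon\in(0,1]$ and let $\chi=\frac43(1+\epsilon)$. Divide each block $B$ into $\lfloor(Mb^2\rho(B)/(\chi L))^{1/3}\rfloor$ equal cells, whose length is of order $M^{-1/3}L^{2/3}$. Let $k_I$ be the integer part of the frequency at the midpoint of $I$. This rounding moves the energy by $O(M^{-1/3}/T)=o(|I|)$, and $M\rho(I)/k_I\ge cTL^{-1/3}$. So all blocks are regular and crystalline, and $\beta=O(T^{-1/3})$. Lemma~\ref{lem:block} gives
\[
H[Q^*]=\frac13\log\frac M{\chi L}+\frac23\big(\log L+\sigma_W(h)\big)+o(1)=R-\frac13\log(1+\epsilon)+o(1).
\]
Letting $\epsilon\to0$ slowly enough completes the proof of Theorem~\ref{thm:main}(b). \qed

\section{Proofs for random samples}\label{app:random}

\paragraph{Sampling makes regular blocks flat.}
Let $y_s=Mp_s$ and $\mathsf P(k;y)=e^{-y}y^k/k!$. The frequencies are distributed as independent Poisson variables of means $y_s$, conditioned on an event of probability at least $1/(3\sqrt M)$. Before conditioning, the mean of $m_k$ is $\bar m_k=\sum_s\mathsf P(k;y_s)$. Since $\mathsf P(k;y)\le y\,e^{-d(k-1\|y)}$ and $\sum_sy_s=M$,
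\begin{equation}\label{tail}
\sum_{s:\ |y_s-k|>L\sqrt k/2}\mathsf P(k;y_s)\le Me^{-cL^2}\qquad\text{for }k\ge M^{1/3}.
\end{equation}
For an interval $U$ of integers, $m(U)=\sum_{k\in U}m_k$ is, before conditioning, a sum of independent indicators with mean $\bar m(U)$. By Eq.~\eqref{tail}, Bernstein's inequality and a union bound, the following hold after conditioning with probability $1-O(1/M)$:
\begin{align}
|y_s-k_s|&\le L\sqrt{k_s}&&\text{whenever }k_s\ge M^{1/3},\label{good1}\\
|m(U)-\bar m(U)|&\le C\big(\sqrt{L\,\bar m(U)}+L\big)&&\text{for all }U\subseteq[1,M].\label{good2}
\end{align}
We work on this event. Fix a regular block $B$. Let $U_B$ be the interval of integer frequencies whose energy lies in $B$, and let $k\in U_B$. Then $|U_B|=(1+o(1))kb$, which lies between $T$ and $2\sqrt k\,T^{-3/8}$. If $|y-k|\le L\sqrt k$ and $j\in U_B$, then
\[
\frac{\mathsf P(j+1;y)}{\mathsf P(j;y)}=\frac y{j+1}=1+O(L/\sqrt k).
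\]
Together with Eq.~\eqref{tail}, this gives $\bar m_j=(1+O(LT^{-3/8}))\,\bar m_k+O(M^{-2})$ for all $j\in U_B$.

Regularity gives $m(U_B)=(1+o(1))M\nu(B)/k\ge T$. So, by Eq.~\eqref{good2}, every interval $U\subseteq U_B$ satisfies
\[
\frac{m(U)}{m(U_B)}=\frac{|U|}{|U_B|}+O(LT^{-3/8}).
\]
Passing from numbers of states to weights, and from numbers of integers to lengths in energy, adds an error $O(b+1/T)$. Thus $\nu(I)/\nu(B)=|I|/b+O(LT^{-3/8})$ for all intervals $I\subseteq B$. On multiplying by $n_B=T^{1/8+o(1)}$, we see that $\pi_B$ is flat with $\eta=o(1)$.

\paragraph{The upper bound in Theorem~\ref{thm:random}.}
If $R-H[Q^*]>2$, Eq.~\eqref{randombound} is trivial. Otherwise $\Delta$ is bounded, by Eq.~\eqref{deficit}. We claim that then $\beta=o(1)$.

Blocks with $\rho_B<L^{-3}$ have total weight at most $L^{-2}$. Blocks with $\rho_B>L^3$ have total length at most $L^{-3}$. Let $\mathcal X$ be the union of the latter with the complement of $W^\circ$, and consider the classes whose energy is within $b$ of $\mathcal X$. The core classes among them have disjoint rods in a set of measure $O(\sqrt L)$. So the lengths \eqref{ell} of all these classes sum to $o(L)$, and by Lemma~\ref{lem:pack} their weight is $o(1)$. Any other data point in $\mathcal X$ is further than $b$ from the energy of its class, and such points have weight $o(1)$ by Eq.~\eqref{apriori}. This proves the claim.

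Let $\tilde\rho$ be the probability density equal to $\rho_B/(1-\beta)$ on each regular block and zero elsewhere. Then $\dist(\nu,\tilde\rho)=o(1)$, and the mean of $\tilde\rho$ is $\hat H[S]+o(L)$. With $\zeta=\zeta_{W,h}$, Pinsker's inequality gives
\[
-\int\tilde\rho\log\tilde\rho=\log L+\sigma_W(h)-\KL(\tilde\rho\|\zeta)+o(1)\le\log L+\sigma_W(h)-2\dist(\nu,\zeta)^2+o(1).
\]
When $\theta=0$ the resolution is again not used. By Eq.~\eqref{Nmax}, $\beta\log(N^*/\beta)\le\frac\beta3\log(ML)+o(1)$. Lemma~\ref{lem:block} with $\chi=4$ now yields
\[
H[Q^*]\le\frac13\log\frac{ML}4+\frac23\sigma_W(h)-\frac43\dist(\nu,\zeta)^2+o(1).
\]
The first two terms equal $R-\frac13\log3$. Finally, the states with $k_s\ge M^{1/3}$ have weight at least $1-\beta$, so Eq.~\eqref{good1} gives $\dist(\nu,\nu_p)=o(1)$. This proves Eq.~\eqref{randombound}.

\paragraph{A source that attains it.}
Let $p$ be the empirical distribution of the crystalline sample of Appendix~\ref{app:attain}, with $\epsilon=1$. By Chernoff's bound, with probability tending to one all states with $y_s>1$ have $k_s=(1+O(LM^{-1/6}))y_s$. Then $\hat H[S]=hL+o(1)$, and the weight outside $W^\circ$ is $O(T^{-1/3})$.

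For a frequency $k$ with energy in $W^\circ$ we have
\[
\frac{k\,\bar m_k}M=\int\mathsf P(k-1;Me^{-E})\,\nu_p(dE).
\]
The states with $y_s=1$ are negligible here, by Eq.~\eqref{tail}. The rest of $\nu_p$ is dominated by a measure with one atom of mass $\rho(I)$ in each cell $I$. The distribution function of that measure is within $CM^{-1/3}$ of that of $\rho$. The integrand is unimodal with maximum $O(k^{-1/2})$, so replacing the measure by $\rho$ changes the integral by $O(M^{-1/3}k^{-1/2})=O(T^{-1/2}/k)$. Extend the exponential formula for $\rho$ to the whole line and use
\[
\int_0^\infty\mathsf P(k-1;y)\,y^{-\theta'/L}\,\frac{dy}y=\frac{\Gamma(k-1-\theta'/L)}{\Gamma(k)}=(1+o(1))\,k^{-1-\theta'/L}.
\]
This gives $k^2\bar m_k/M\le(1+o(1))\,\rho(\log(M/k))$.

By Eq.~\eqref{good2}, $\rho_B\le(1+o(1))\rho$ on every block, and hence $\beta=O(L^{-2})$. Since $\log\rho$ is affine and $\nu$ has mean $hL+o(1)$, the sum over regular blocks satisfies $-\sum_B\nu(B)\log\rho_B\ge\log L+\sigma_W(h)-o(1)$. The lower bound in Lemma~\ref{lem:block} gives $H[Q^*]\ge R-\frac13\log3-o(1)$. \qed

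\paragraph{Proof of Proposition~\ref{prop:alpha}.}
Let $n_0=M^{1/(\alpha+2)}$. The expected number of data points with $s>n_0$ is $O(n_0^3)$, so with probability tending to one there are at most $Ln_0^3$ of them. Put each observed state $s\le n_0$ in its own class, and group the others into energy bins of width $1/n_0$. Eqs.~\eqref{quad} and \eqref{compare} give
\[
N^*+\sum_{A\in\mQ^*}D(A)\le Cn_0L^2 .
\]
Now let $n=\lceil n_0/L\rceil$. For $s\le n$ we have $Mp_s\ge cn^2L^{\alpha+2}$. By Chernoff's bound, with probability tending to one all these states have $k_s=(1+o(1/n))Mp_s$, so their energies are at least $c/n$ apart. If $N^*\le n/2$, at least $n/2$ of them are at distance at least $c/(2n)$ from the energy of their class. Each of these contributes $d(k_s\|\bar k_A)\ge ck_s/n^2\ge cL^{\alpha+2}$ to $\sum_AD(A)$. The total is at least $cn_0L^{\alpha+1}$, which is impossible because $\alpha>1$. Hence $n_0/(2L)\le N^*\le Cn_0L^2$. \qed

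\section{The Chinese restaurant prior}\label{app:crp}

\paragraph{The additive cost.}
Lemma~\ref{lem:basic}(i) holds for $\mQ^\dagger$, because exchanges do not alter the prior. To bound its number of classes $N^\dagger$, merge all classes whose energies lie in the same bin of width $M^{-1/3}$. This raises $\sum_AD(A)$ by at most $M^{1/3}$, and $\Omega$ by at most $CM^{1/3}L^2$. Merging $j$ classes multiplies the prior by at least $\Gamma(j)\vartheta^{1-j}\ge e^{j-C}$. Optimality thus implies $N^\dagger\le CM^{1/3}L^2$.

The tangent argument of Appendix~\ref{app:basic} now applies, and Eq.~\eqref{Lambda} holds with $N^\dagger$ in place of $N^*$. Apply Stirling's formula to $\Gamma(|A|)$ and note that $\sum_A|A|$ is fixed. We find that $\mQ^\dagger$ minimises
\begin{equation}\label{crpcost}
\sum_A\big[D(A)-|A|\log|A|+\Lambda^\dagger(A)\big],\qquad\Lambda^\dagger(A)=\Lambda(K_A)+\tfrac12\log|A|+O(1).
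\end{equation}
Here $0\le\Lambda^\dagger\le CL$ and, as in Eq.~\eqref{merge}, $\Lambda^\dagger(A\cup A')\le\Lambda^\dagger(A)+\Lambda^\dagger(A')$.

\paragraph{The upper bound.}
Take two classes with $\bar k_A\le\bar k_{A'}$. Let $m=|A|+|A'|$ and $t=|A|/m$, and let $H_2$ be the binary entropy. Merging them does not lower Eq.~\eqref{crpcost}, so $J(A,A')\ge mH_2(t)$. The expansion
\[
\log2-H_2\Big(\frac{1+z}2\Big)=\sum_{i\ge1}\frac{z^{2i}}{2i(2i-1)}\le z^2\log2
\]
shows that $H_2(t)\ge4t(1-t)\log2$. On the other hand, Eqs.~\eqref{Jdef} and \eqref{dbounds} give $J(A,A')\le mt(1-t)(\bar k_{A'}-\bar k_A)^2/(2\bar k_A)$. Therefore
\[
\bar k_{A'}\ge\bar k_A+\xi\sqrt{\bar k_A},\qquad\xi=\sqrt{8\log2}.
\]

Put $\ell_A=\xi\,\bar k_A^{-1/2}$. The intervals $I_A=(\bar E_A-\log(1+\ell_A),\,\bar E_A]$ are then pairwise disjoint. Those with $L\le\bar k_A\le M^{2/3}/2$ satisfy the conditions of Lemma~\ref{lem:pack} with $W=[\frac13,1]$. The classes with $\bar k_A<L$ have total length $O(\log L)$, because $\ell_A\le C|I_A|$. At most $2M^{1/3}$ classes have $\bar k_A>M^{2/3}/2$, and their total length is $O(1)$. So the lemma applies, and Eq.~\eqref{displ} gives
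\[
R^\dagger-H[Q^\dagger]=\Delta+\Big(\frac12+\frac\theta L\Big)\bar D+o(1).
\]
Eq.~\eqref{displ} and $\dist\le1$ imply $\dist(\nu,\bar\nu)^2\le4\bar D$. Hence the right side is at least
\[
2\dist(\bar\nu,\zeta)^2+\tfrac19\dist(\nu,\bar\nu)^2-o(1)\ge\tfrac1{10}\dist(\nu,\zeta)^2-o(1).
\]

\paragraph{Samples that attain it.}
Fix $\epsilon\in(0,1]$. Let $k_1=\lceil T\rceil$ and $k_{i+1}=k_i+\lceil\xi\sqrt{(1+\epsilon)k_i}\,\rceil$. Apply the construction of Appendix~\ref{app:attain} to the frequency intervals $[k_i,k_{i+1})$ below $M^{2/3}/T$, with $k_I=k_i$. Here we group the cells into blocks of $n=\lceil L^2\rceil$ consecutive ones, and omit a last incomplete block. Each frequency $k_i$ is shared by at least $T$ states, and Eq.~\eqref{construct} gives
\[
\hat H[K]=R^\dagger-\tfrac12\log(1+\epsilon)+o(1).
\]
It is enough to show that $H[Q^\dagger]\ge\hat H[K]-o(1)$, and then to let $\epsilon\to0$ slowly.

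Within a block, the frequencies, their spacings and their multiplicities are constant up to factors $1+O(nT^{-1/2})$. After rescaling, the block is therefore crystalline with $\eta=O(n^2T^{-1/2})$. If $m$ is the mean multiplicity, the units satisfy $\kappa\omega^2=(1+o(1))(1+\epsilon)\xi^2m$. For a piece $A$ of the block put $x_A=|A|/m=(1+o(1))K_A/\kappa$, so that $\sum_Ax_A=n$. Eqs.~\eqref{quad} and \eqref{moment} give
\[
\frac{D(A)}m-x_A\log x_A\ge\Psi^\dagger(x_A)-o(1)(x_A+x_A^3),\qquad\Psi^\dagger(x)=4(1+\epsilon)\,v(x)\log2-x\log x .
\]
For $x\ge1$ we have $x\log x\le4v(x)\log2$. On $[1,2]$ this holds by convexity, and for $x\ge2$ it follows from $3\log x\le(x^2-1)\log2$. Consequently $\Psi^\dagger(x)\ge\epsilon x|\log x|$ and $x^3\le C(x+\Psi^\dagger(x))$ for all $x\ge0$.

Compare $\mQ^\dagger$ with the partition in which the states of the block are removed from their classes and grouped by frequency. Cutting a piece $A$ from a larger class raises Eq.~\eqref{crpcost} by at most $(L+1)|A|+CL$, and at most two cuts are needed. Divide the resulting inequality by $m$ and cancel the term $n\log m$ on both sides. With $Y=\sum_A\Psi^\dagger(x_A)$, we get
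\[
Y\le o(n+Y)+2(L+1)\max_Ax_A .
\]
Now $\max_Ax_A\le C(n+Y)^{1/3}$ and $L\le n^{1/2}$, so the last term is also $o(n+Y)$. Thus $Y=o(n)$, and Eq.~\eqref{equip} holds.

We conclude as in Lemma~\ref{lem:block}. If $X$ is the block of a random data point, then $H[Q^\dagger,X]\ge H[X]+\log n-o(1)\ge\hat H[K]-o(1)$, while $H[X|Q^\dagger]\le CL(n^{-2/3}+T^{-1/3})=o(1)$. This completes the proof of Theorem~\ref{thm:crp}. \qed

\end{document}
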